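# FOUR ACTIONS WITHOUT ENUMERATION: A SHORT PROOF OF THE BOOLEAN SAFETY CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A safety penalty can make a joint action distribution cheaper while making the product of its marginals more expensive. Anonymous (2027) determined the Boolean costs for which this never happens under Kullback–Leibler (KL) regularization. They also showed that every other cost has a counterexample on four joint actions, and that three do not always suffice. Their proof rests on a computer classification of all 65,536 four-variable costs. We prove the same results, for every team size, without enumeration. One Taylor expansion excludes all nonunate costs except XOR and gives an exchange property for monotone costs. Two short numerical evaluations complete the necessity argument. We also shorten the hardest safety proof and the proof that four is optimal. Every step can be checked by hand.

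## 1 INTRODUCTION

Consider a team that learns a joint action distribution and then lets each agent sample independently from its own marginal. A larger safety penalty moves the joint distribution away from costly actions. Independent sampling discards correlations, however, so the deployed cost may rise.

The main structural results of *Safety After Decentralization* (Anonymous, 2027, Theorems A.1 and A.2) describe this failure completely for one state, binary actions, and Boolean costs. A short list of costs never reverses, and every cost outside the list reverses on some four joint actions. The proof groups the four-variable costs into 222 symmetry classes, finds witnesses for 211 of them by computer search, and extends this finite base to larger teams. We ask: *can the list be derived directly from what four joint actions can test?*

It can. Place one costly action against a mixture of two zero-cost actions. If the deployed cost has zero slope from the mixture toward the costly action, perturb the mixture with a third zero-cost action. The resulting inequality holds in any dimension and replaces the finite base. Our contributions are:

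- **Necessity without a finite base.** One second-order test, an exchange argument, and two explicit evaluations show that a cost with no four-action witness belongs to the list.
- **A shorter safety proof.** For the hard/soft family, an identity handles one case and two pointwise bounds handle the other.
- **Sharpness without a certificate table.** Three short cases exclude all three-action witnesses for the extremal cost.

## 2 Related Work

**The original classification.** The theorems are due to Anonymous (2027), whose proof is the only earlier one we know. The table compares the two arguments.

| Step | Anonymous (2027) | This paper |
|---|---|---|
| Finite base | 65,536 tables and 211 searched witnesses | None |
| Nonunate costs, with opposing edges at distance $d$ | Finite base; cases $d=1$, $d=2$, $d\in\{3,5,7\}$, $d\in\{4,6\}$, $d\ge8$ | Cases $d=1$ and $d\ge2$ |
| Monotone costs | Finite base, a check of 78 tables, and a cofactor induction | Exchange property and two evaluations |
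| Hard/soft safety | Three cases, the last using concavity and two endpoint estimates | Two direct cases |
| Sharpness | Twelve polynomial certificates | Three direct cases |

We retain several ingredients of that paper and reprove each of them. They are the covariance formula and its symmetries, the threshold argument, the closest pair of opposing edges, the propagation of an XOR face, the graph description of the hard/soft family, and its scores in terms of odds. The witness for $h\vee xyz$ and the extremal three-agent cost also come from there. That paper already perturbs two-point laws to build three-action witnesses. Our test uses a fourth action as the perturbation.

**Classical tools.** Pivotal probabilities for thresholds belong to reliability theory (Boland & Proschan, 1983). Lemma A.7 is a form of the matroid basis exchange axiom (Whitney, 1935), and we combine it with blocking duality (Edmonds & Fulkerson, 1970). Two true and two false points with a common midpoint are a standard obstruction in threshold logic (Elgot, 1961). Couceiro et al. (2012) study the distance between opposing edges under the name local monotonicity. The only outside result we invoke is Newton's inequality, stated in Section A.2.

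## 3 Problem Setup: Penalties and Independent Extraction

**Costs and deployment.** Let $c:\{0,1\}^N\to\{0,1\}$. A joint action $a$ is *costly* if $c(a)=1$ and *free* if $c(a)=0$. Independent agents with action probabilities $p\in[0,1]^N$ incur the expected cost

$$F(p)=\sum_a c(a)\prod_i p_i^{a_i}(1-p_i)^{1-a_i}.$$

If the joint action $A$ has law $q$, the *deployed cost* of $q$ is $F(\mathbb E_qA)$.

**The penalty path.** A KL penalty $\lambda\ge0$ replaces $q$ by $q_\lambda\propto q\,e^{-\lambda c}$. The cost is *universally monotone* if $F(\mathbb E_{q_\lambda}A)$ is nonincreasing in $\lambda$ for every $q$ of full support. For an arbitrary law $q$, define the response

$$D_c(q)=\frac{d}{d\lambda}F(\mathbb E_{q_\lambda}A)\Big|_{\lambda=0}.$$

A *witness* is a law with $D_c(q)>0$. Its *atoms* are the joint actions to which it gives positive mass.

## 4 Which Costs Never Reverse?

For sets of agents $J,H,I$ with $H\cap I=\varnothing$, define the *thresholds* and the *hard/soft costs*

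$$T_{J,k}(a)=\mathbf 1\Big\{\sum_{j\in J}a_j\ge k\Big\},\qquad G_{H,I}(a)=\mathbf 1\Big\{\sum_{h\in H}a_h\ge1\ \text{ or }\ \sum_{i\in I}a_i\ge2\Big\}.$$

Two costs are *equivalent* if they are related by permuting coordinates, flipping input bits, complementing the output, and adding or deleting irrelevant coordinates.

**Theorem 4.1** (Four-action witness; Anonymous, 2027)**.** *For any $N$, a Boolean cost fails to be universally monotone exactly when it has a witness with at most four atoms. For $N=3$, some cost has a witness with four atoms and none with fewer.*

**Theorem 4.2** (Classification; Anonymous, 2027)**.** *The universally monotone Boolean costs are exactly those equivalent to a constant, a threshold $T_{J,k}$ with $1\le k\le|J|$, a cost $G_{H,I}$, or the XOR of two coordinates.*

**Why this list appears.** The penalty moves the marginals along a straight segment, from a mixture of costly actions toward a mixture of free ones. Universal monotonicity says that $F$ never increases along such a motion. Testing this at the ends of segments shows that, apart from XOR, each agent has a fixed risky action.

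The same test then lets us exchange members of any minimal costly set of at least two agents. Applied to both the cost and its dual, these exchanges force a threshold. They can be unavailable only when a single agent can force the outcome, and that exception produces $G_{H,I}$ and its dual. Complete proofs are in Section A.

## 5 Conclusion

The classification and the four-action bound follow from one implication: a cost with no four-action witness belongs to an explicit list of safe costs. Its proof needs no finite base. It also accounts for the number four in the main test, where two actions locate a midpoint, a third gives a direction, and a fourth perturbs the midpoint.

## APPENDIX ROADMAP

Section A.1 rewrites the response as a slope. Sections A.2 and A.7 show that the listed costs are safe. Section A.3 derives the second-order test, which Sections A.5 and A.6 use to exclude all other costs. Section A.4 proves sharpness, and Section A.8 assembles the theorems.

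## A PROOF OF THE WITNESS BOUND AND THE CLASSIFICATION

### A.1 The response as a slope

We first reduce the problem to the behavior of $F$ on line segments.

Put $p=\mathbb E_qA$ and $t=\mathbb E_qc$. If $0<t<1$, let $u=\mathbb E_q[A\mid c=1]$ and $v=\mathbb E_q[A\mid c=0]$, so that $p=tu+(1-t)v$. The derivative of $q_\lambda(a)$ at zero is $q(a)(t-c(a))$. Hence

$$D_c(q)=-\sum_i\partial_iF(p)\operatorname{Cov}_q(c,A_i)=-t(1-t)\,\nabla F(p)^\top(u-v).\tag{1}$$

The covariance expression holds for every law, is continuous in $q$, and vanishes when $t\in\{0,1\}$.

Call $c$ *safe* if it has no witness, and *4-safe* if it has no witness with at most four atoms. The derivative of the deployed cost at $\lambda$ is $D_c(q_\lambda)$, and laws of full support are dense. Thus safety is the same as universal monotonicity, and it suffices to check safety on laws of full support.

Both safety and 4-safety are invariant under equivalence and are inherited when coordinates are fixed. Indeed, in each term of the sum in (1), a bit flip or output complement changes the signs of both factors or of neither. An irrelevant coordinate has zero derivative, and a fixed coordinate has zero covariance.

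### A.2 XOR and cardinality thresholds

These two families have short safety proofs. The threshold argument follows Anonymous (2027).

**Lemma A.1.** *Two-coordinate XOR is safe.*

*Proof.* Use its complement $\mathbf 1\{x=y\}$, whose expected cost is $g(x,y)=\frac12[1+(2x-1)(2y-1)]$. The conditional means have the form $u=(\sigma,\sigma)$ and $v=(\tau,1-\tau)$. Therefore

$$g(tu+(1-t)v)=\tfrac12\big[1+t^2(2\sigma-1)^2-(1-t)^2(2\tau-1)^2\big],\tag{2}$$

which is nondecreasing for $t\in[0,1]$. □

We use Newton's inequality in the following weak form (Hardy et al., 1952, §2.22). If $\sum_j\pi_jx^j$ has nonnegative coefficients and only real zeros, then $\pi_{j-1}\pi_{j+1}\le\pi_j^2$. This applies to the law of a sum of independent Bernoulli variables, whose generating polynomial is a product of linear factors.

**Lemma A.2.** *Every threshold is safe.*

*Proof.* Take $J$ to be all $N$ agents and $q$ of full support. Let $S=\sum_iX_i$, where the $X_i$ are independent Bernoulli variables with means $p_i$. Put $\beta_j=\Pr(S=j)$ and $w=\nabla F(p)$. Then $w_i=\Pr(S-X_i=k-1)$, so

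$$w^\top p=k\beta_k,\qquad w^\top(\mathbf 1-p)=(N-k+1)\beta_{k-1}.$$

If $\pi$ is the law of $S-X_i$, then $\beta_j=(1-p_i)\pi_j+p_i\pi_{j-1}$. Were both $\beta_{k-1}$ and $\beta_k$ larger than $w_i=\pi_{k-1}$, both $\pi_{k-2}$ and $\pi_k$ would be larger too, contrary to Newton's inequality. Thus $w_i\ge\min(\beta_{k-1},\beta_k)$.

If $\beta_k\le\beta_{k-1}$, then $\sum_iu_i\ge k$ gives $w^\top u\ge w^\top p$. Otherwise $\sum_i(1-v_i)\ge N-k+1$ gives $w^\top(\mathbf 1-v)\ge w^\top(\mathbf 1-p)$. Both $u-p$ and $p-v$ are positive multiples of $u-v$, so (1) is nonpositive. □

### A.3 The second-order test

This subsection replaces the computer classification. All of its inequalities compare one costly action with at most three free ones.

Let $c$ be 4-safe, let $a$ be costly, and let $v$ be a convex combination of at most three free actions. Give mass $t$ to $a$ and mass $1-t$ to that mixture. Dividing (1) by $t(1-t)$ and letting $t\downarrow0$ yields

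$$\nabla F(v)^\top(a-v)\ge0.\tag{3}$$

**Lemma A.3** (Midpoint test)**.** *Let $c$ be 4-safe, and let $m$ be the midpoint of two free actions, possibly equal. Put $w=\nabla F(m)$ and $Q=\nabla^2F(m)$. Every costly $a$ satisfies $w^\top(a-m)\ge0$. If equality holds, then every free $b$ satisfies*

$$w^\top(b-m)\le(a-m)^\top Q(b-m).\tag{4}$$

*Proof.* At $v=m+\varepsilon(b-m)$ with $0\le\varepsilon\le1$, inequality (3) reads

$$0\le w^\top(a-m)+\varepsilon\big[(a-m)^\top Q(b-m)-w^\top(b-m)\big]+O(\varepsilon^2).\qquad\square$$

At a vertex, the test becomes a counting statement. Write $z^K$ for the action $z$ with the coordinates in $K$ flipped, omitting braces for small sets. Let $e_k$ denote a unit vector.

**Corollary A.4** (Vertex test)**.** *Let $c$ be 4-safe and $i\ne j$. Suppose that $z,z^i,z^{ij}$ are free and $z^j$ is costly. If $z^K$ is costly while $z^k$ is free for each $k\in K$, then*

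$$\sum_{k\in K\setminus\{i\}}c(z^{ik})\ge1+\mathbf 1\{i\in K\}.\tag{5}$$

*Proof.* Flip bits so that $z=0$, and take $m=0$. Then $w_k=c(e_k)$, $Q_{kk}=0$, and $Q_{kl}=c(e_k+e_l)-c(e_k)-c(e_l)$ for $k\ne l$. For $a=z^K$ and $b=e_i+e_j$ we have $w^\top a=0$ and $w^\top b=1$. Hence (4) gives

$$1\le\sum_{k\in K}(Q_{ki}+Q_{kj}).$$

Here $j\notin K$. The term $k=i$, if present, equals $-1$. Every other term equals $c(z^{ik})+c(z^{jk})-1\le c(z^{ik})$. □

### A.4 Sharpness: a cost that needs four actions

The next cost is equivalent to the extremal example of Anonymous (2027). Its product form lets us treat all three-atom laws in three cases.

**Proposition A.5.** *The cost $c(x,y,z)=z\,\mathbf 1\{x=y\}$ has a witness with four atoms and none with fewer.*

*Proof.* Here $F=z\,g(x,y)$, with $g$ as in Lemma A.1. The costly actions are $111$ and $001$. Flipping both $x$ and $y$ exchanges them and preserves $c$. The slope from $p=(x,y,z)$ toward $111$ is

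$$E(p):=\nabla F(p)^\top(\mathbf 1-p)=(1-z)g(x,y)+z\big[(2y-1)(1-x)+(2x-1)(1-y)\big].$$

The free actions $101,011,000$ have average $(\frac13,\frac13,\frac23)$, where $E=\frac5{27}-\frac8{27}<0$. This violates (3), so there is a witness with at most four atoms.

Now let $q$ have at most three atoms, with $0<t<1$. We show that $\nabla F(p)^\top(u-v)\ge0$.

*No free atom has $x=y$.* Along the segment from $v$ to $u$, the factor $g$ is nondecreasing by (2). So is the factor $z$, which ends at one. Both are nonnegative, so $F$ is nondecreasing.

*Some free atom has $x=y$, and two atoms are costly.* By symmetry $v=(0,0,0)$ and $u=(\sigma,\sigma,1)$. Then $\frac{d}{dt}F(tu)=1-4\sigma t+6\sigma^2t^2>0$.

*Some free atom has $x=y$, and one atom is costly.* By symmetry $u=(1,1,1)$, so we need $E(p)\ge0$. At most one of $011$ and $101$ is an atom. Exchanging $x$ and $y$ if necessary, assume that $011$ is not. Then $z\le x$ on every atom, and hence at $p$. The function $E$ is affine in $z$, and

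$$E(x,y,0)=g(x,y)\ge0,\qquad E(x,y,x)=(1-y)(2x-1)^2+2xy(1-x)\ge0.\qquad\square$$

### A.5 Nonunate costs

A cost is *unate* if it becomes nondecreasing after some input bits are flipped. Otherwise, switching one agent raises the cost in one context and lowers it in another. We show that two such contexts must be adjacent, and that adjacency forces XOR.

**Proposition A.6.** *Every 4-safe nonunate cost is equivalent to two-coordinate XOR.*

*Proof.* Choose a coordinate with opposite effects in two contexts, and choose these contexts at minimum Hamming distance $d$. Fix the coordinates on which they agree. After bit flips, the restricted cost $c(x,y)$, with $x\in\{0,1\}$ and $y\in\{0,1\}^d$, satisfies

$$c(x,\mathbf 0)=x,\qquad c(x,\mathbf 1)=1-x,\qquad c(0,y)=c(1,y)\quad(y\ne\mathbf 0,\mathbf 1).\tag{6}$$

The last equality follows from the minimality of $d$.

**Case $d=1$.** The restriction is an XOR face. It suffices to show that any parallel face adjacent to an XOR face has the same table, because the cube of outside contexts is connected. On two such faces,

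$$F=(1-x_3)(x_1+x_2-2x_1x_2)+x_3f(x_1,x_2),$$

where $f$ is the multilinear extension of the second table. Suppose that $f$ differs from XOR at some vertex. Flipping $x_1$ or $x_2$ while complementing the output preserves XOR, so we may assume $f(1,0)=0$.

Take $m=(\frac12,\frac12,0)$, $a=(0,1,0)$, and $b=(1,0,1)$. Let $\bar f$ be the average of the four entries of $f$. Then

$$w=(0,0,\bar f-\tfrac12),\qquad Q_{12}=-2,\qquad Q_{23}-Q_{13}=f(0,1)-f(1,0)=f(0,1).$$

Since $w^\top(a-m)=0$, inequality (4) gives $\bar f-\frac12\le-1+\frac12f(0,1)$. This requires both $\bar f=0$ and $f(0,1)=1$, which is impossible.

**Case $d\ge2$.** We derive a contradiction within (6). Give $x$ the index $0$, and let $m$ be the center of the cube. It is the midpoint of the free actions $(0,\mathbf 0)$ and $(1,\mathbf 1)$. With $\eta=\frac12(-1,1,\dots,1)$, both actions $m\pm\eta$ are costly. Applying Lemma A.3 to both gives $w^\top\eta=0$ and

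$$w^\top(b-m)\le-\big|\eta^\top Q(b-m)\big|\qquad\text{for every free }b.\tag{7}$$

By (6), $\partial_0F=\prod_k(1-y_k)-\prod_ky_k$. Thus $w_0=0$ and $Q_{0k}=-2^{2-d}$ for $k\ge1$. It follows that $\sum_kw_k=0$ and $\eta^\top Qe_0\ne0$.

Call a context $y\ne\mathbf 0,\mathbf 1$ free or costly according to its common value in (6). If $y$ is free, apply (7) to $b=(0,y)$ and $b=(1,y)$. Both left sides equal $\sum_kw_ky_k$. The right sides cannot both vanish, because $\eta^\top Qe_0\ne0$. Hence $\sum_kw_ky_k<0$.

The substitution $c(x,y)\mapsto1-c(1-x,y)$ preserves (6), exchanges free and costly contexts, and negates $w$. Consequently,

$$\sum_kw_ky_k>0\qquad\text{for every costly context }y\ne\mathbf 0,\mathbf 1.\tag{8}$$

Choose $j\ge1$ with $|w_j|$ largest. By the same substitution, assume $w_j\le0$. Then $w_j+w_k\le0$ for all $k$. By (8), the context $e_j$ is free. If $d\ge3$, so is every context $e_j+e_k$ with $k\notin\{0,j\}$.

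Apply Corollary A.4 with $z=(1,e_j)$, $i=0$, and $K=\{0,\dots,d\}\setminus\{j\}$. Its hypotheses hold:

- The actions $z$, $z^0=(0,e_j)$, and $z^{0j}=(0,\mathbf 0)$ are free.
- The actions $z^j=(1,\mathbf 0)$ and $z^K=(0,\mathbf 1)$ are costly.
- Each remaining $z^k=(1,e_j+e_k)$ is free. For $d=2$, this action is $(1,\mathbf 1)$.

The right side of (5) is two. The left side has only one term if $d=2$, and it vanishes if $d\ge3$. This is a contradiction. □

### A.6 Monotone costs and the exchange property

For a nondecreasing cost, the vertex test says that a member of a minimal costly set can be replaced. We use this property for the cost and its dual.

Identify an action with its set of active agents. Write $M-j+k$ for $(M\setminus\{j\})\cup\{k\}$.

**Lemma A.7** (Exchange)**.** *Let $c$ be nondecreasing and 4-safe. Let $M$ be a minimal costly set with $|M|\ge2$, and let $j\in M$. Every costly set $U$ contains an element $k$ for which $M-j+k$ is costly.*

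*Proof.* Suppose not. Then $j\notin U$. Take $z=M-j$, any $i\in z$, and $K=U\setminus M$. The sets $z,z^i,z^{ij}$ are proper subsets of $M$, so they are free. The sets $z^j=M$ and $z^K\supseteq U$ are costly. For $k\in K$, the set $z^k$ is free by assumption, and so is its subset $z^{ik}$. Thus (5) reads $0\ge1$. □

A set is *blocking* if it meets every costly set, or equivalently if its complement is free. The blocking sets are the costly sets of the *dual* cost $c^*(a)=1-c(\mathbf 1-a)$. The dual is nondecreasing and equivalent to $c$, and $c^{**}=c$.

**Proposition A.8.** *A nonconstant, nondecreasing, 4-safe cost is a threshold, a cost $G_{H,I}$, or the dual of a cost $G_{H,I}$.*

*Proof.* **Case 1: no singleton is costly or blocking.** Consider pairs $(M,C)$ in which $M$ is costly, $C$ is blocking, and $M\cap C$ consists of a single element $j$. Such a pair exists: take $M$ minimal costly, $j\in M$, and $C$ the complement of $M-j$. Call a pair *optimal* if it minimizes $|M|+|C|$. In an optimal pair both sets are minimal, since a smaller costly or blocking subset would still contain $j$.

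Fix an optimal pair and $k\in C-j$. By minimality of $C$, the complement $U$ of $C-k$ is costly. Lemma A.7 gives $l\in U$ with $M-j+l$ costly. This set must meet $C$, so $l\in U\cap C=\{k\}$. Thus $(M-j+k,C)$ is optimal. By duality, $(M,C-j+k)$ is optimal for every $k\in M-j$.

In other words, in the partition $(M-j,\{j\},C-j)$ of $J=M\cup C$, swapping the middle element with any other element preserves optimality. Repeated swaps reach every partition of $J$ with these block sizes. Hence every $|M|$-subset of $J$ is costly, and every $|C|$-subset is blocking.

Since $|M|+|C|=|J|+1$, a set with fewer than $|M|$ elements of $J$ misses a blocking set and is free. Therefore $c=T_{J,|M|}$.

**Case 2: some singleton is costly or blocking.** Passing to the dual if necessary, assume that $H=\{h:\{h\}\text{ is costly}\}$ is nonempty. Fix $h\in H$. Any nonconstant restriction that retains $h$ has the form $a_h\vee f$. Write $f$ also for its multilinear extension. With $a=e_h$, inequality (3) becomes

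$$f(v)+v^\top\nabla f(v)\le1\tag{9}$$

for every mixture $v$ of at most three zeros of $f$. This excludes two choices of $f$:

| $f$ | $v$ | Left side of (9) |
|---|---|---|
| $xyz$ | $\frac13(1,1,0)+\frac13(1,0,1)+\frac13(0,1,1)$ | $4xyz=32/27$ |
| $x(y\vee z)$ | $\frac23(1,0,0)+\frac13(0,1,1)$ | $3x(y+z)-4xyz=28/27$ |

A minimal costly set of size at least three would produce the first restriction. To obtain it, retain $h$ and three members of the set, fix its other members to one, and fix everything else to zero. Thus the minimal costly sets are the singletons in $H$ and the edges of a graph on the remaining agents.

An induced path with two edges would produce the second restriction, so each component of this graph is a clique. Lemma A.7, applied to two disjoint edges, supplies an edge joining them. Hence at most one component contains an edge. Let $I$ be its vertex set, or the empty set if there are no edges. Then $c=G_{H,I}$. □

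### A.7 Safety of the hard/soft family

It remains to show that the gradient gives costly actions at least as large an average score as free ones. We single out the soft agent most likely to act and split according to the total odds of the other soft agents.

**Proposition A.9.** *Every cost $G_{H,I}$ is safe.*

*Proof.* If $|I|\le1$, the cost is a constant or a threshold. Otherwise delete irrelevant agents and take $q$ of full support. Put

$$r_i=\frac{p_i}{1-p_i},\qquad R=\sum_{i\in I}r_i,\qquad Z=\prod_{i\in H\cup I}(1-p_i).$$

Then $1-F(p)=Z(1+R)$. Differentiating gives $\nabla F(p)=Z\alpha$, where

$$\alpha_h=(1+r_h)(1+R)\quad(h\in H),\qquad \alpha_i=(1+r_i)(R-r_i)\quad(i\in I).$$

These scores are nonnegative. By (1), we must show that $\alpha^\top u\ge\alpha^\top v$. The free actions are $0$ and the vectors $e_j$ with $j\in I$. Label the agents so that agent $1\in I$ has the largest odds in $I$, and write $r=r_1$ and $s=R-r$.

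**Case $s\ge1$.** Every $i\in I$ has $R-r_i\ge1$ and $p_i\alpha_i=r_i(R-r_i)$. For each $j\in I$, therefore,

$$\sum_{i\in I}p_i\alpha_i-\alpha_j=\sum_{i\in I\setminus\{j\}}r_i(R-r_i-1)\ge0.$$

Thus $\alpha^\top p$ is at least the score of every free action. Hence $\alpha^\top(p-v)\ge0$, which suffices because $p-v=t(u-v)$.

**Case $s<1$.** We have $\alpha_1=s+rs\le R$. For $i\in I\setminus\{1\}$, the facts $r_i\le\min(r,s)$ and $p_1\le\min(r,1)$ give

$$\begin{aligned}
\alpha_i&\ge R-r_i\ge s,\\
\alpha_i&\ge r+rr_i+(s-r_i)\ge r+p_1s,\\
\alpha_i&=R+r_i(R-r_i-1)\le R+rs.
\end{aligned}\tag{10}$$

We claim that every free $b$ and every costly $a$ satisfy

$$\alpha^\top b\le R+rs(1-b_1),\qquad \alpha^\top a\ge R+p_1s+rs\,a_1.\tag{11}$$

The first bound follows from $\alpha_1\le R$ and the last line of (10). For the second, subtract $rs\,a_1$, which lowers the score of agent 1 to $s$. An active agent in $H$ alone contributes at least $R+1$. If there is none, two agents in $I$ are active. One of them differs from agent 1 and contributes at least $r+p_1s$, while the other contributes at least $s$. This proves (11).

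Average (11) under the two conditional laws and use $p_1=r(1-p_1)$:

$$\alpha^\top(u-v)\ge p_1s+rs(u_1+v_1-1)=rs(u_1+v_1-p_1)\ge0.$$

The last step holds because $p_1$ is a convex combination of the nonnegative numbers $u_1$ and $v_1$. □

### A.8 Completion of the proofs

The preceding results form a cycle of implications that gives both theorems.

*Proof of Theorems 4.1 and 4.2.* Constants have zero response. The other listed costs are safe by Lemmas A.1 and A.2 and Proposition A.9. Every safe cost is 4-safe. Every 4-safe cost is equivalent to a listed cost: Proposition A.6 covers nonunate costs, and Proposition A.8 covers nonconstant unate costs after bit flips.

Thus membership in the list up to equivalence, safety, and 4-safety coincide. By Section A.1, they also coincide with universal monotonicity. Proposition A.5 shows that four cannot be replaced by three, even for $N=3$. □
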